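# Kernel Weighting Is Optimal for Polynomial Dose Rules Only up to Degree Two

Claude

*Autonomous unpublished manuscript*

## Abstract

When one trial is used to evaluate a whole class of individualized dose rules, what fraction of them must be evaluated badly? We determine the exact minimax exponent of this fraction for additive polynomial rules, with error integrated over the base dose. The result covers every degree, every number of covariates, and every order of smoothness in the dose, including none. Kernel weighting attains the exponent for linear and quadratic rules. From degree three on, every estimate that is linear in the rewards loses a polynomial factor. A single multiscale estimate attains the optimal exponent at all accuracy levels.

**Keywords:** Fourier restriction; Kernel smoothing; Minimax rate; Personalized treatment

## 1. Introduction

In a discussion of Chen, Zeng, and Kosorok (2016), Qian (2016) showed that the value of an individualized dose rule (IDR) can be approximated with a general kernel. Under a Lipschitz condition, the error is at most of the order of the bandwidth. That article also considered rules spanned by basis functions and gave a doubly robust estimate. The basis plays no part in its error bounds, which treat one rule at a time. However, a single outcome model need not be unfavorable to many rules at once. We ask for what fraction of the rules a given accuracy must be missed, and whether kernel weighting attains that fraction.

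The benchmark rate is $n^{-s/(2s+1)}$ when the mean reward has $s$ derivatives in the dose. It underlies work on kernel evaluation and learning (Kallus and Zhou 2018; Kallus and Uehara 2020; Ai, Fang, and Xie 2024) and on the average dose-response curve (Kennedy et al. 2017; Kim and Wang 2026). Cai et al. (2021) treated rewards that are piecewise constant in the dose. Mou et al. (2023) obtained rule-dependent rates for one given rule over a reproducing kernel Hilbert space. To our knowledge, the size of the set of badly evaluated rules has not been determined in this literature.

We show that with $d$ continuous covariates, the benchmark can be improved outside a vanishing fraction of rules, up to the rate that corresponds to smoothness $s+d/2$. The gain of $d/2$ reflects the classical smoothing property of the Radon transform (Natterer 1986). Our main result is the exact exponent of the exceptional fraction, both for arbitrary estimates and for linear ones. The two exponents differ precisely when the rules have degree at least three. This contrasts with the estimation of one linear functional, where linear methods are nearly minimax (Donoho and Liu 1991). It is closer to the spatial adaptation phenomenon of Donoho and Johnstone (1998).

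## 2. Preliminaries

We observe $n$ iid copies of $(X,A,R)$, with covariates $X\in\mathcal X=[0,1)^d$, dose $A\in[-3,3]$, and reward $|R|\le 1$. The law of $(X,A)$ is fixed, and the densities $p_X(x)$ and $p(a|x)$ lie between $1/K$ and $K$. The randomization density $p(a|x)$ is known. Our lower bounds hold even if $p_X$ is known too.

Denote $Q(x,a)=E[R\mid X=x,A=a]$. Fix $s\ge0$ and $L>0$, and assume $Q\in\mathcal Q_s$. Here $\mathcal Q_0$ consists of all Borel functions bounded by 1. For $s>0$, put $r=\lceil s\rceil-1$. We then also require that each $Q(x,\cdot)$ has derivatives of orders $1,\dots,r$ bounded by $L$, and that its $r$th derivative is $(s-r)$-Hölder with constant $L$. No smoothness in $x$ is assumed.

Consider IDRs $a+f_b(x)$, where $a\in[-1,1]$ is a base dose and

$$f_b(x)=\sum_{q=1}^d\sum_{l=1}^k b_{ql}x_q^l,\qquad b\in B=\Big[-\frac1{kd},\frac1{kd}\Big]^{kd}.$$

The value of such a rule is $\mathcal V(a,b)=E\,Q(X,a+f_b(X))$. Thus each $b$ has its own dose-response curve $\mathcal V(\cdot,b)$, and $b=0$ gives the usual average curve. Let $\|\cdot\|$ be the norm of $L^2[-1,1]$, and let $\Pi$ be the uniform distribution on $B$. We judge an estimate by the fraction of curves that it misses:

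$$\delta_n(\hat{\mathcal V},\epsilon)=\sup\,E\,\Pi\{b:\|\hat{\mathcal V}(\cdot,b)-\mathcal V(\cdot,b)\|>\epsilon\}.$$

The supremum is over reward distributions with $Q\in\mathcal Q_s$.

An estimate is *linear* if

$$\hat{\mathcal V}(\cdot,b)=\mu_0+\sum_{i=1}^n\mu_iR_i,\tag{1}$$

where $\mu_0,\dots,\mu_n\in L^2[-1,1]$ may depend on $b$ and on all the $(X_i,A_i)$. This includes weighting with any kernel, with a bandwidth that may vary with the rule and the covariates. It also includes the doubly robust estimate of Qian (2016) when $\hat Q$ is fixed or is a linear smoother, for any $\hat p$ fitted to the $(X_i,A_i)$.

Put $\alpha=2s+d+1$, and consider accuracy $n^{-\gamma}$ with

$$\frac{s}{2s+1}<\gamma<\frac{\alpha-1}{2\alpha}.\tag{2}$$

Then $y=\alpha-1-2\alpha\gamma$ and $\bar u=(2s+1)\gamma-s$ are positive. Define

$$F_\theta(u)=-u+\sum_{j=0}^{k-1}\big[y+(\theta-j)u\big]_+,$$

$$\kappa=\min_{0\le u\le\bar u/(s+1)}F_\alpha(u),\qquad \kappa_{\rm lin}=\min_{0\le u\le\bar u}F_1(u).$$

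Our main result is that, under (2),

$$\boxed{\ \inf_{\hat{\mathcal V}}\delta_n(\hat{\mathcal V},n^{-\gamma})=n^{-\kappa+o(1)},\qquad \inf_{\hat{\mathcal V}\ \rm linear}\delta_n(\hat{\mathcal V},n^{-\gamma})=n^{-\kappa_{\rm lin}+o(1)}.\ }\tag{3}$$

Both exponents are continuous in $\gamma$. Hence (3) follows by applying Theorems 1 and 2 below at $\gamma+\eta$, applying Theorem 3 at $\gamma-\eta$, and letting $\eta\to0$. Throughout, the positive constants $c$ and $C$ may depend on $d,k,s,K,L,\gamma$ and the fixed kernel.

**Remarks**

1. The function $F_\alpha$ is convex, with slope $k\alpha-k(k-1)/2-1$ at zero. Therefore $\kappa=ky$ whenever $k\le2\alpha$. In this case, missing accuracy $\epsilon$ on only a fraction $\delta$ takes a sample size of $\epsilon^{-2}(\epsilon^2\delta^{1/k})^{-1/(2s+d)}$, up to subpolynomial factors and within the range (2).

2. For $k\le2$, $F_1$ is constant and $\kappa_{\rm lin}=\kappa=ky$. For $k\ge3$,
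$$\kappa_{\rm lin}=F_1(\bar u)=2y+\sum_{j=1}^{k-2}(y-j\bar u)_+<\kappa.$$
The inequality holds because $F_\alpha(0)=ky>F_1(\bar u)$, while $F_\alpha(u)>F_1(u)\ge F_1(\bar u)$ for $0<u\le\bar u$.

## 3. Exceptional Rules for Kernel Weighting

Fix a smooth signed kernel $g$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,d+\lceil s\rceil$. In Sections 3 and 4, bandwidths are dyadic: $\phi\in\{1/2,1/4,\dots\}$. A *box* $I\subset\mathcal X$ is a product of dyadic intervals, possibly of different lengths, and $|I|$ is its volume. For a function $H(x,a)$, write

$$H^\phi(x,a)=\int g(z)H(x,a+\phi z)\,dz,\qquad H_\phi=H^{\phi/2}-H^\phi,$$

$$T_IH(a,b)=\int_IH(x,a+f_b(x))\,dx,\qquad T=T_{\mathcal X}.$$

We abbreviate $\|T_IH(\cdot,b)\|$ to $\|T_IH\|$, which is a function of $b$.

Let $G=Qp_X$, which belongs to $\mathcal G=K\mathcal Q_s$. Then $TG=\mathcal V$, and $TG^\phi$ is the smoothed value $\mathcal V_{g,\phi}$ of Qian (2016). Taylor's theorem gives, for $H\in2\mathcal G$,

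$$\|T_IH_\phi\|\le C\phi^s|I|.\tag{4}$$

An unbiased estimate of $T_IG^\phi$ is

$$\hat T_{I,\phi}(a,b)=\frac1n\sum_{i=1}^n\frac{1\{X_i\in I\}R_i}{\phi\,p(A_i|X_i)}\,g\Big(\frac{A_i-a-f_b(X_i)}\phi\Big).$$

The usual kernel estimate is $\hat T_{\mathcal X,\phi}$. Call $(I,\phi)$ *admissible* if $4n\phi|I|\ge1$. Let $\Omega_n$ be the event that, for all admissible pairs,

$$\sup_{a,b}|\hat T_{I,\phi}-T_IG^\phi|\le\rho_{I,\phi}:=(\log n)^2\sqrt{|I|/(n\phi)}.\tag{5}$$

The summands are bounded by $C/\phi$ and have variance at most $C|I|/\phi$. By Bernstein's inequality, a deviation of $\rho_{I,\phi}/2$ at a given $(a,b)$ has probability at most $2\exp(-c\log^2n)$. There are polynomially many admissible pairs, and both functions in (5) are $Cn^2$-Lipschitz in $(a,b)$. A union bound over a net of mesh $n^{-4}$ shows that $P(\Omega_n^c)$ decays faster than every power of $n$, uniformly over reward distributions.

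Our first lemma says that separated parts of the covariate space rarely produce large bias for the same rule. Its change of variables comes from Fourier restriction theory for curves (see Christ 1985).

**Lemma 1.** *Let $H\in2\mathcal G$ and $1\le j\le k$. Let $I_1,\dots,I_j$ be boxes whose $q$th sides are at mutual distance at least $\lambda_q>0$, for each $q$. Then*

$$\int\prod_{r=1}^j\|T_{I_r}H_\phi\|^2\,d\Pi\le C\Lambda^{-1}\prod_{r=1}^j\big(\phi^{2s+d}|I_r|\big),\qquad\Lambda=\Big(\prod_q\lambda_q\Big)^{j(j-1)/2}.$$

**Proof.** Multiply $H$ by a smooth function of $a$ that equals one on $[-5/2,5/2]$ and is supported in $(-3,3)$. This leaves the left side unchanged, and extends $H(x,\cdot)$ to $\mathbb R$ with the same order of smoothness. Let $h(x,\tau)$ be the Fourier transform of $H_\phi(x,\cdot)$. By Plancherel's theorem,

$$\|T_IH_\phi\|^2\le C\int\Big|\int_Ih(x,\tau)e^{\mathrm i\tau f_b(x)}dx\Big|^2d\tau.$$

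Fix nonzero $\tau_1,\dots,\tau_j$, and fix the coefficients $b_{ql}$ with $l>j$. Let $b'\in\mathbb R^{jd}$ contain the other coefficients. The product of the $j$ inner integrals is

$$\int_{I_1\times\dots\times I_j}U(\mathbf x)e^{\mathrm i b'\cdot\Psi(\mathbf x)}d\mathbf x,\tag{6}$$

where $\mathbf x=(x_1,\dots,x_j)$, $|U(\mathbf x)|=\prod_r|h(x_r,\tau_r)|$, and $\Psi_{ql}(\mathbf x)=\sum_r\tau_rx_{rq}^l$. The Vandermonde formula gives

$$|\det D\Psi|=\prod_{q=1}^d\Big(j!\prod_r|\tau_r|\prod_{r<r'}|x_{rq}-x_{r'q}|\Big)\ge\Lambda\prod_r|\tau_r|^d.$$

By Bézout's theorem, each point has at most $(j!)^d$ preimages at which this determinant is nonzero. Changing variables and applying Plancherel's theorem in $b'$, we find that the squared $L^2(db')$ norm of (6) is at most $C\int|U|^2/|\det D\Psi|$. Integrating over the remaining coefficients and the $\tau_r$ bounds the left side of the lemma by

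$$C\Lambda^{-1}\prod_r\int_{I_r}\int|\tau|^{-d}|h(x,\tau)|^2\,d\tau\,dx.$$

It remains to bound the $\tau$ integral. We have $H_\phi(x,a)=\int\omega(z)H(x,a+\phi z)dz$ with $\omega(z)=2g(2z)-g(z)$. By the moment conditions, $\omega$ is the $d$th derivative of a smooth function $\tilde\omega$ that is supported in $[-1,1]$ and has vanishing moments of orders $0,\dots,\lceil s\rceil$. Define $\tilde H_\phi$ and $\tilde h$ using $\tilde\omega$ in place of $\omega$. Then $|h|=|\phi\tau|^d|\tilde h|$. Both $H_\phi$ and $\tilde H_\phi$ are bounded by $C\phi^s$ and vanish for $|a|>4$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\int|\tau|^{-d}|h|^2d\tau=\phi^d\int|h||\tilde h|\,d\tau\le C\phi^{2s+d}.\qquad\square$$

Next define

$$\Delta(t,v)=\frac1v\prod_{j=0}^{k-1}\min(1,t/v^j).$$

This function is nondecreasing in $t$, and

$$\Delta(n^{-y}v^\theta,v)=n^{-F_\theta(u)}\quad\text{when }v=n^{-u}.\tag{7}$$

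The following lemma passes from small boxes to the whole covariate space. It uses the broad–narrow decomposition of Bourgain and Guth (2011), which Ham and Lee (2014) applied to curves.

**Lemma 2.** *Let $H\in2\mathcal G$, $\epsilon>0$, $\eta>0$, and $0<v_*\le1$. Suppose $\|T_IH_\phi\|\le\epsilon$ for all $b$ and all boxes with $|I|\le v_*$. Then*

$$\Pi\{\|TH_\phi\|>C_\eta v_*^{-\eta}\epsilon\}\le C_\eta v_*^{-\eta}\sup_{v_*<v\le1}\Delta(\phi^{2s+d}v/\epsilon^2,v),$$

*where an empty supremum is zero.*

**Proof.** Put $C_0=2^{3kd}$, and choose a power of two $M$ with $M^\eta\ge C_0$. Divide every side of a box into $M$ equal pieces. This gives $M^d$ children, indexed by $\{1,\dots,M\}^d$. For a given $b$, call a child $I'$ *heavy* if $\|T_{I'}H_\phi\|>\epsilon$. Call two children *separated* if their indices differ by at least two in every coordinate. A box is *broad* if it has $k$ pairwise separated heavy children.

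Let $|I|=v$ and $t=\phi^{2s+d}v/\epsilon^2$. Lemma 1, Markov's inequality, and a union bound over $j$-tuples of children give

$$\Pi\{I\text{ is broad}\}\le C_\eta t^jv^{-j(j-1)/2},\qquad 0\le j\le k,$$

where the case $j=0$ is trivial. Since $t/v^j$ is nondecreasing in $j$, the smallest of these bounds is $C_\eta v\Delta(t,v)$. There are at most $(m+1)^{d-1}2^m$ boxes of volume $2^{-m}$. Thus the set of $b$ for which some box of volume above $v_*$ is broad has measure at most the right side of the lemma.

Fix $b$ outside this set, and let $|I|>v_*$. A maximal separated family of heavy children of $I$ has fewer than $k$ members. In some coordinate, the index of each heavy child is within one of the index of a member. Hence all heavy children lie in a union of at most $3kd$ slabs, each obtained by restricting one side of $I$ to one of its $M$ pieces.

By inclusion–exclusion, the indicator of this union is a signed sum of at most $C_0$ indicators of boxes of volume at most $|I|/M$. The children outside the union are not heavy, so

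$$\|T_IH_\phi\|\le M^d\epsilon+C_0\sup_{|I'|\le|I|/M}\|T_{I'}H_\phi\|.$$

After $N=\lceil\log_M(1/v_*)\rceil$ iterations the hypothesis applies. Therefore $\|TH_\phi\|\le2M^dC_0^N\epsilon\le C_\eta v_*^{-\eta}\epsilon$. $\square$

Let $\phi_0$ be the dyadic number in $(n^{2\gamma-1}/2,\ n^{2\gamma-1}]$.

**Theorem 1.** *Assume (2). For every $\eta>0$ and all large $n$,*

$$\delta_n(\hat T_{\mathcal X,\phi_0},\,n^{-\gamma+\eta})\le n^{-\kappa_{\rm lin}+\eta}.$$

**Proof.** Put $\epsilon=n^{-\gamma}$. For $H\in2\mathcal G$, we have $H^\phi\to H$ in $L^2(\mathcal X\times[-2,2])$. Hence, for every $b$,

$$TH=TH^{\phi_0}+\sum_{\phi\le\phi_0}TH_\phi\quad\text{in }L^2[-1,1].\tag{8}$$

Let $N=ky+2$. By Lemma 1 with $j=1$, the sum of $\|TH_\phi\|$ over $\phi<n^{-N}$ has $L^2(\Pi)$ norm at most $Cn^{-N/2}$. It therefore exceeds $\epsilon$ on a set of measure at most $Cn^{-ky-1}$. This is negligible, because $\kappa$ and $\kappa_{\rm lin}$ are at most $ky$. Only $O(\log n)$ terms of (8) remain.

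Take $H=G$. On $\Omega_n$ we have $\|\hat T_{\mathcal X,\phi_0}-TG^{\phi_0}\|\le C\epsilon\log^2n$. For each remaining term, (4) allows us to apply Lemma 2 with threshold $C\epsilon$ and $v_*=\min(1,\epsilon\phi^{-s})$. If $v_*<v\le1$, then

$$v\ge\epsilon\phi_0^{-s}\ge n^{-\bar u},\qquad\phi^{2s+d}v/\epsilon^2\le n^{-y}v.$$

By (7), the supremum in Lemma 2 is at most $n^{-\kappa_{\rm lin}}$. Moreover, $v_*^{-\eta}\le\epsilon^{-\eta}\le n^{\eta/2}$. The result follows by summing over $\phi$ and adding $P(\Omega_n^c)$. $\square$

**Remark.** For $d=1$ and $s=0$, this bias bound has the exponents of the known extension estimates for the moment curve (Drury 1985; Brandolini et al. 2007). The next section shows that for $k\ge3$, estimation is not limited by these exponents.

## 4. A Multiscale Estimate

For $k\ge3$, the bound in Theorem 1 is driven by rules whose bias comes from one small box. Using a narrower bandwidth on that box costs little variance, but only the rewards can reveal which box it is. We therefore fit all the localized kernel estimates at once, in the manner of Nemirovski (1985).

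Let $\hat G$ be a member of $\mathcal G$ such that

$$\sup_{a,b}|T_I\hat G^\phi-\hat T_{I,\phi}|\le2\rho_{I,\phi}\quad\text{for all admissible }(I,\phi).\tag{9}$$

This is a convex feasibility problem. For measurability, take the first solution in a fixed $L^1$-dense sequence in $\mathcal G$, and put $\hat G=0$ if there is none. The estimate is $T\hat G$. It depends on neither $\gamma$ nor $p_X$.

**Theorem 2.** *For every $\gamma$ satisfying (2), every $\eta>0$, and all large $n$,*

$$\delta_n(T\hat G,\,n^{-\gamma+\eta})\le n^{-\kappa+\eta}.$$

**Proof.** Work on $\Omega_n$. Every member of $\mathcal G$ close enough to $G$ in $L^1$ satisfies (9), so a solution exists. The difference $H=\hat G-G$ lies in $2\mathcal G$ and satisfies

$$|T_IH^\phi|\le3\rho_{I,\phi}\quad\text{for all admissible }(I,\phi).\tag{10}$$

Lemmas 1 and 2 are deterministic, and $H$ does not depend on $b$, so they apply to $H$.

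Put $\epsilon=n^{-\gamma}$ and use (8). By (10), its first term has norm at most $C\epsilon\log^2n$. The terms with $\phi<n^{-N}$ are handled as before. For the others, set

$$v_*=\min\{1,\max(\epsilon\phi^{-s},\ \phi/\phi_0)\}.$$

We claim that $\|T_IH_\phi\|\le C\epsilon\log^2n$ whenever $|I|\le v_*$. If $|I|\le\epsilon\phi^{-s}$, this follows from (4). Otherwise $\epsilon<|I|\le\phi/\phi_0$, and so

$$n\phi|I|\ge n\phi_0|I|^2\ge n\phi_0\epsilon^2\ge1/2.$$

Both $(I,\phi)$ and $(I,\phi/2)$ are then admissible. Since $|I|/(n\phi)\le1/(n\phi_0)\le2\epsilon^2$, the claim follows from (10).

Apply Lemma 2 with threshold $C\epsilon\log^2n$. If $v_*<v\le1$, then $\phi<v\phi_0$ and $v>\epsilon\phi^{-s}$. Consequently,

$$v^{s+1}\ge\epsilon\phi_0^{-s}\ge n^{-\bar u},\qquad\phi^{2s+d}v/\epsilon^2\le n^{-y}v^\alpha.$$

By (7), the supremum in Lemma 2 is at most $n^{-\kappa}$. Again $v_*\ge\epsilon$, and summing over $\phi$ completes the proof. $\square$

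## 5. Lower Bounds

We need a standard anticoncentration inequality.

**Lemma 3.** *Let $\xi_1,\dots,\xi_m$ be independent variables with values in $\{-1,1\}$, and let $S=\{i:|E\xi_i|\le1/2\}$. There is an absolute constant $c>0$ such that, for any vectors $z_0,\dots,z_m$ in a Hilbert space,*

$$P\Big(\Big\|z_0+\sum_i\xi_iz_i\Big\|^2\ge c\sum_{i\in S}\|z_i\|^2\Big)\ge c.$$

**Proof.** Condition on the variables outside $S$. Let $\xi'$ be an independent copy of the others. Put $\Sigma=\sum_S\|z_i\|^2$ and $Z=\|\sum_S(\xi_i-\xi_i')z_i\|^2$. Expanding the norms gives $EZ\ge3\Sigma/2$ and $EZ^2\le48\Sigma^2$. By the Paley–Zygmund inequality, $Z\ge3\Sigma/4$ with probability at least $3/256$. On that event, one of the two identically distributed sums formed from $\xi$ and $\xi'$ has squared norm at least $3\Sigma/16$. $\square$

**Theorem 3.** *Assume (2). There is $c>0$ such that, for all large $n$,*

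*(i) every estimate satisfies $\delta_n(\hat{\mathcal V},cn^{-\gamma})\ge cn^{-\kappa}$;*

*(ii) every linear estimate satisfies $\delta_n(\hat{\mathcal V},cn^{-\gamma})\ge cn^{-\kappa_{\rm lin}}$.*

**Proof.** Put $\epsilon=n^{-\gamma}$. We construct a prior on $\mathcal Q_s$ and bound the probability of error under it for each fixed $b\in B/2$. This suffices by Fubini's theorem.

*The prior.* Take dyadic lengths $\lambda\le\ell\le1$ and a small $\phi>0$, and write $v=\ell^d$ and $w=\lambda^d$. Divide $\mathcal X$ into cubes $I$ of side $\ell$, and divide these into cells $D$ of side $\lambda$. Draw $b_I\sim\Pi$ independently for each cube.

Let $0\le\psi\le1$ be smooth, equal to one on $[-2,2]$, and supported in $(-3,3)$. For $\nu=(D,m)$ with $D\subset I$ and $m\in\mathbb Z$, define

$$\psi_\nu(x,a)=1_D(x)\,\psi\Big(\frac{a-f_{b_I}(x)}\phi-6m\Big).$$

We write $\nu\in I$ for these indices. The supports are disjoint, and we keep only the finitely many that meet the dose range. With independent uniform signs $\sigma_\nu$, set

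$$Q=c_0\phi^s\sum_\nu\sigma_\nu\psi_\nu,$$

and let $R\in\{-1,1\}$ have conditional mean $Q$. For a small constant $c_0$, we have $Q\in\mathcal Q_s$ and $|Q|\le1/2$. Moreover,

$$\mathcal V(\cdot,b)=c_0\phi^s\sum_\nu\sigma_\nu z_\nu,\qquad z_\nu(a)=E_X\psi_\nu(X,a+f_b(X)).$$

Say that $b$ *matches* $I$ if $f_b-f_{b_I}$ oscillates by at most $\phi$ on every cell of $I$. To bound the probability of a match, expand $f_b-f_{b_I}$ about a corner of $I$. The map from $b-b_I$ to the nonconstant Taylor coefficients has determinant one and a bounded inverse. Suppose that every coefficient of degree $l$ is at most $c\min\{1,\phi/(\lambda\ell^{l-1})\}$ in absolute value, with $c$ small. Then $b_I\in B$ and there is a match. So a match has probability at least

$$c\prod_{j=0}^{k-1}\min\{1,\phi/(\lambda\ell^j)\}^d=c\,v\,\Delta(\phi^d/w,v).$$

These events are independent across cubes. Thus, for any fixed collection of at least half of the $1/v$ cubes,

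$$P(b\text{ matches a cube in the collection})\ge c\min\{1,\Delta(\phi^d/w,v)\}.\tag{11}$$

Suppose that $b$ matches $I$, and choose a point $x_D$ in a cell $D\subset I$. Then $z_{(D,m)}(a)\ge w/K$ whenever $|a+(f_b-f_{b_I})(x_D)-6m\phi|\le\phi$. As $m$ varies, these intervals cover a subset of $[-1,1]$ of measure at least $1/2$. Summing over the $v/w$ cells gives

$$\sum_{\nu\in I}\|z_\nu\|^2\ge cvw.\tag{12}$$

*Proof of (i).* Let $u$ attain the minimum that defines $\kappa$. Choose the smallest dyadic $\ell$ with $v\ge n^{-u}$, and put $\phi=v/(n\epsilon^2)$. Then choose the largest dyadic $\lambda$ with $w\le\epsilon^2/(v\phi^{2s})$. Since $u\le\bar u/(s+1)$, we have $v\phi^s\ge\epsilon$, and hence $\lambda\le\ell$. These choices give

$$nw\phi^{2s+1}\le1,\qquad\phi^{2s}vw\asymp\epsilon^2,\qquad\phi^d/w\asymp n^{-y}v^\alpha.$$

By (7) and (11), some cube $I$ is matched with probability at least $cn^{-\kappa}$. Condition on centers $(b_I)$ for which this happens.

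Because the supports are disjoint, the signs remain independent given the data. Let $m_\nu$ be the posterior mean of $\sigma_\nu$. Then $E|m_\nu|$ equals the total variation distance between the laws of the data given $\sigma_\nu=1$ and given $\sigma_\nu=-1$.

The support of $\psi_\nu$ has probability at most $Cw\phi$. With the other signs fixed, the Kullback–Leibler divergence between the two laws is therefore at most $Cc_0^2nw\phi^{2s+1}\le Cc_0^2$. Convexity and Pinsker's inequality give $E|m_\nu|\le1/8$ for small $c_0$, so $P(|m_\nu|>1/2)\le1/4$.

By Markov's inequality, with probability at least $1/2$ the indices with $|m_\nu|\le1/2$ carry at least half of the sum in (12). Apply Lemma 3 conditionally on the data. With probability at least $c$, the error exceeds $c\phi^s\sqrt{vw}\asymp\epsilon$. This proves (i).

*Proof of (ii).* Take $\phi=1/(n\epsilon^2)$ and $\lambda=\ell$, with $v=w\asymp\epsilon\phi^{-s}=n^{-\bar u}$. Then $\phi^d/w\asymp n^{-y}v$, so the right side of (11) is at least $cn^{-F_1(\bar u)}=cn^{-\kappa_{\rm lin}}$.

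We have $nv\phi=v/\epsilon^2\ge cn^\gamma$, and there are polynomially many supports. By the Chernoff bound, each support contains at most $Cv/\epsilon^2$ observations, except on an event whose probability is below every power of $n$. This event depends only on the design and the centers, and we discard it.

Condition on the design $(X_i,A_i)_{i\le n}$, which is independent of the centers and signs. The vectors $\mu_i$ in (1) are now fixed. Let $c_1$ be a small constant. If $\sum_{i\ge1}\|\mu_i\|^2\ge c_1\epsilon^2$, apply Lemma 3 to the rewards, conditionally on $Q$. The error then exceeds $c\epsilon$ with probability at least $c$.

Otherwise, at least half of the cubes satisfy

$$\sum_{i:X_i\in I}\|\mu_i\|^2\le2c_1v\epsilon^2.$$

By (11), $b$ matches one such cube $I$ with probability at least $cn^{-\kappa_{\rm lin}}$. Condition on the centers as well, and put $z_\nu'=\sum_i\psi_\nu(X_i,A_i)\mu_i$. The Cauchy–Schwarz inequality and the disjointness of the supports give

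$$\sum_{\nu\in I}\|z'_\nu\|^2\le\frac{Cv}{\epsilon^2}\cdot2c_1v\epsilon^2=2Cc_1v^2.$$

For small $c_1$, (12) now yields $\sum_{\nu\in I}\|z'_\nu-z_\nu\|^2\ge cv^2$. Write the error as

$$\Big[\mu_0+c_0\phi^s\sum_\nu\sigma_\nu(z'_\nu-z_\nu)\Big]+\sum_i\mu_i\,[R_i-Q(X_i,A_i)].$$

By Lemma 3, the first term has norm at least $c_2\epsilon$ with probability at least $c_2$, where $c_2$ does not depend on $c_1$. The second term has mean squared norm at most $c_1\epsilon^2$. If $c_1\le c_2^3/8$, its norm exceeds $c_2\epsilon/2$ with probability at most $c_2/2$. This proves (ii). $\square$

**Remarks**

1. The endpoints of (2) are the natural ones. For $\gamma<s/(2s+1)$, (5) and the bias bound $C\phi^s$ show that a kernel estimate is accurate for all $b$ on $\Omega_n$. At the upper endpoint, the proof of (i) with $u=0$ shows that every estimate has error at least $cn^{-\gamma}$ on a constant fraction of the curves, in expectation.

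2. The exceptional set depends on $Q$. Taking $v=w=1$, $\phi=n^{-1/(2s+1)}$, and $b_I=b$ in the same proof shows that, for $s>0$, no estimate improves on $n^{-s/(2s+1)}$ uniformly in $Q$ at a prespecified $b$.

## 6. Numerical Illustration

Table 1 evaluates the formulas in (3) for two covariates and a Lipschitz dose response. The benchmark rate is $n^{-1/3}$, and we ask for accuracy $n^{-0.37}$. The exponent of the best linear estimate stops improving at degree four, whereas the minimax exponent improves up to degree eleven.

**Table 1.** Exponents of the missed fraction for $d=2$, $s=1$, and $\gamma=0.37$.

| Degree $k$ | 1 | 2 | 3 | 4 | 10 | $\ge11$ |
|---|---|---|---|---|---|---|
| Best linear estimate, $\kappa_{\rm lin}$ | 0.30 | 0.60 | 0.79 | 0.87 | 0.87 | 0.87 |
| Multiscale estimate, $\kappa$ | 0.30 | 0.60 | 0.90 | 1.20 | 3.00 | 3.245 |

## 7. Discussion

The choice of basis affects how the values of dose rules should be estimated. For linear and quadratic rules, a higher-order kernel with a single bandwidth attains the minimax exponent. For higher degrees, neither a change of kernel nor a linear augmentation closes the gap.

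Our results concern exponents at fixed $d$ and $k$, and we have not developed a practical algorithm for (9). The proof also relies on integrating the error over the base dose. If error is instead measured at a random base dose, the bias problem for $d=1$ and $k=2$ resembles the local smoothing problem solved by Guth, Wang, and Zhang (2020). We leave that criterion open, along with the case of bases that contain interactions.
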